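# A Short Proof of Universal Consistency for Local Averaging Estimates of the Local Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferrario's theorem states that plug-in local averaging estimates of the local variance, with both stages computed from the same independent and identically distributed sample, are consistent in mean integrated squared error. Its only assumptions are $\boldsymbol E\{Y^4\}<\infty$ and the standard conditions on the partitioning, kernel or nearest neighbor weights. We give a short self-contained proof. The weights are read as transition probabilities, which turns the error into one expectation over six random sample indices. No consistency theorem for regression estimates is used. The proof also admits nearest neighbor weights in both stages, with distance ties allowed.

*Key words:* local variance function, local averaging, partitioning, kernel and nearest neighbor estimates, universal consistency, exchangeability, uniform integrability.

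## 1 Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$, where $X$ has distribution $\mu$ and $\boldsymbol E\{Y^4\}<\infty$. Put

$$m(x):=\boldsymbol E\{Y|X=x\},\qquad s(x):=\boldsymbol E\{Y^2|X=x\},\qquad \sigma^2(x):=s(x)-m^2(x).$$

The local variance $\sigma^2$ is the regression function of $Y^2-m^2(X)$ on $X$. It can therefore be estimated by two local averages, an inner one for $m$ and an outer one for $\sigma^2$:

$$m_n(x):=\sum_{j=1}^n W^{(2)}_{n,j}(x)Y_j,\qquad \sigma_n^2(x):=\sum_{i=1}^n W^{(1)}_{n,i}(x)\left(Y_i^2-m_n^2(X_i)\right).\tag{1}$$

The difficulty is that both averages use the same sample.

Universal consistency of (1) is the main theorem of Ferrario [5, Theorem 2.1]; see also the monograph [6] for plug-in estimates. Following Kohler [10], the argument in [5] regards $m_n^2(X_i)-m^2(X_i)$ as a measurement error and shows that $m_n(X_1)\to m(X_1)$ in fourth mean. It draws on the three consistency theorems for partitioning, kernel and nearest neighbor regression in Györfi et al. [8], and on a further result to pass from second to fourth moments.

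Our proof needs none of these steps. We start at a test point and take two random steps through the sample, first with the outer and then with the inner weights. Elementary counting shows that the points reached are close to the test point, have distinct indices with high probability, and have distributions bounded by a multiple of $\mu$. The theorem then follows from a single computation. Beyond basic probability, we use only Lusin's theorem and standard facts on uniform integrability.

Several ingredients are known. Domination by a multiple of $\mu$, exchanging the test point with a sample point, and the cone argument are due to Stone [12]. The covering argument for kernels goes back to Devroye and Wagner [4] and Spiegelman and Sacks [11]; for the counting of cells compare [8]. Lusin's theorem is used as in Collins et al. [2] and Azadkia and Chatterjee [1]. Györfi et al. [9] express Stone's condition through a randomly selected neighbor. Products of responses at neighboring points occur in Stute [13], Ferrario and Walk [7] and Devroye et al. [3], and writing a square by means of two conditionally independent copies is a standard device. What we add is a form of Stone's inequality that can be iterated on one sample, and its combination with these devices.

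Section 2 contains the theorem and its complete proof. Section 3 explains why we avoid the reduction to measurement errors. The results of [5] on rates and on contaminated responses are not treated here.

## 2 Local Variance Estimation

Let $S_{0,r}$ be the Euclidean ball of radius $r$ about the origin, and let $0/0:=0$. We consider three types of weights.

*Partitioning weights* are given by

$$W_{n,j}(x)=\frac{1_{A_n(x)}(X_j)}{\sum_{l=1}^n1_{A_n(x)}(X_l)},$$

where $A_n(x)$ is the cell containing $x$ in a finite or countable Borel partition $\{A_{n,j}\}$ of $\mathbb R^d$. For every ball $S$ about the origin we require

$$\sup_{j:\,A_{n,j}\cap S\ne\emptyset}\operatorname{diam}(A_{n,j})\to0,\qquad |\{j:A_{n,j}\cap S\neq\emptyset\}|=o(n).\tag{2}$$

*Kernel weights* are given by

$$W_{n,j}(x)=\frac{K((x-X_j)/h_n)}{\sum_{l=1}^nK((x-X_l)/h_n)},$$

where $K$ is measurable and, for some $b>0$ and $0<r\le R<\infty$,

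$$b1_{S_{0,r}}\le K\le 1_{S_{0,R}},\qquad 0<h_n\to0,\qquad nh_n^d\to\infty.\tag{3}$$

*Nearest neighbor weights* equal $1/k_n$ for the $k_n$ nearest neighbors of $x$ among $X_1,\dots,X_n$ and vanish otherwise, where

$$1\le k_n\le n,\qquad k_n\to\infty,\qquad k_n/n\to0.\tag{4}$$

Ties may have positive probability. They are broken by any measurable rule based on $(x,X_1,\dots,X_n)$, for instance by indices.

In all three cases the weights at $x$ sum to $0$ or $1$, and they sum to $1$ when $x\in\{X_1,\dots,X_n\}$.

**Theorem 2.1** *Assume $\boldsymbol E\{Y^4\}<\infty$. Let each of $W^{(1)}$ and $W^{(2)}$ be of partitioning type with (2), of kernel type with (3), or of nearest neighbor type with (4). Then the estimate (1) satisfies*

$$\lim_{n\to\infty}\boldsymbol E\int\left(\sigma_n^2(x)-\sigma^2(x)\right)^2\mu(dx)=0.$$

This contains Theorem 2.1 of [5], where the kernels are symmetric and $W^{(1)}$ is not of nearest neighbor type. We prepare the proof with two lemmas, of which only the first distinguishes between the types.

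Add an independent test pair $(X_0,Y_0)$ distributed as $(X,Y)$. Call a measurable function $g(x)=g(x;X_0,\dots,X_n)$ *invariant* if it is unchanged when $X_0,\dots,X_n$ are permuted, and call a random set invariant if its indicator is. For invariant $g\ge0$, exchangeability gives

$$\boldsymbol E\{g(X_0)\}=\frac1{n+1}\boldsymbol E\Big\{\sum_{i=0}^ng(X_i)\Big\}.\tag{5}$$

**Lemma 2.2** *Let the weights $W_{n,j}$ be as in Theorem 2.1, and let $i$ range over $0,\dots,n$.*

*(a) There is a constant $c\geq1$, independent of $n$, such that every invariant $g\ge0$ has an invariant majorant $g^*\ge g$ with*

$$\sum_{j=1}^nW_{n,j}(X_i)g(X_j)\le g^*(X_i),\qquad \boldsymbol E\{g^*(X_0)\}\le c\,\boldsymbol E\{g(X_0)\}.$$

*(b) For $0<\epsilon<1$ there are invariant sets $B_n$ with $\boldsymbol P\{X_0\in B_n\}\to0$ such that, for large $n$, $X_i\notin B_n$ implies*

$$\sum_{j=1}^nW_{n,j}(X_i)=1,\qquad W_{n,j}(X_i)\le\epsilon\,1_{\{\|X_j-X_i\|\le\epsilon\}}\quad(j=1,\dots,n).$$

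**Proof** For (a) it suffices to find $a(x,z)\ge0$, invariant under permutations of $X_0,\dots,X_n$, such that

$$W_{n,j}(X_i)\le a(X_i,X_j)\ \text{ if }X_i\ne X_j,\qquad \sum_{i=0}^na(X_i,z)\le c-1\ \text{ for all }z.\tag{6}$$

Indeed, put $g^*(x):=g(x)+\sum_{j=0}^na(x,X_j)g(X_j)$. The first inequality in (a) holds because the terms with $X_j=X_i$ contribute at most $g(X_i)$. The second follows from $\sum_{i=0}^n g^*(X_i)\le c\sum_{i=0}^ng(X_i)$ and (5).

Given a partition, let $N(x)$ count the indices $l\in\{0,\dots,n\}$ with $X_l$ in the cell of $x$. If $M$ cells meet a ball $S$, then at most $tM$ indices $i$ satisfy both $X_i\in S$ and $N(X_i)\le t$. Hence, by (5),

$$\boldsymbol P\{N(X_0)\le t\}\le\mu(S^c)+\frac{tM}{n+1}.\tag{7}$$

This probability therefore tends to zero whenever $tM=o(n)$ for every $S$.

*Partitioning and kernel weights.* In the kernel case use a grid of cubes of diameter $rh_n/2$ as the partition; it satisfies (2) because of (3). In the partitioning case put $b=1$. In both cases

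$$W_{n,j}(x)=\frac{G(x,X_j)}{\sum_{l=1}^nG(x,X_l)}\qquad\text{with}\qquad b1_{A_n(x)}(z)\le G(x,z)\le1,$$

and each set $\{x:G(x,z)>0\}$ meets at most $\gamma$ cells, where $\gamma=1$ or $\gamma=\gamma(d,R/r)$. At $x=X_i$ the denominator is at least $b(N(X_i)-1)$, and no weight exceeds $1$. Thus

$$W_{n,j}(X_i)\le a(X_i,X_j),\qquad a(x,z):=\frac{2\cdot1_{\{G(x,z)>0\}}}{b\max\{N(x),1\}}.$$

Each of the at most $\gamma$ cells contributes at most $2/b$ to $\sum_ia(X_i,z)$, which gives (6). For (b) take

$$B_n:=\{x:\ N(x)\le2/(b\epsilon)\ \text{ or }\ \operatorname{diam}(A_n(x))>\epsilon\}.$$

By (7) and (2), $\boldsymbol P\{X_0\in B_n\}\to0$. At $X_i\notin B_n$ the denominator is positive and the weights are at most $\epsilon$. They vanish beyond distance $\epsilon$, in the kernel case as soon as $Rh_n\le\epsilon$.

*Nearest neighbor weights.* Put $a(x,z):=1/k_n$ if $x\neq z$ and at most $k_n$ indices $l\in\{0,\dots,n\}$ satisfy $\|X_l-x\|<\|z-x\|$. Otherwise put $a(x,z):=0$. The first part of (6) holds for every tie-breaking rule.

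Cover $\mathbb R^d\setminus\{z\}$ by $\gamma(d)$ cones with apex $z$, in each of which all angles are less than $\pi/3$. Among the points $X_l$ of one cone with $a(X_l,z)>0$, let $X_i$ be farthest from $z$. For each of these points, including $X_i$ itself,

$$\|X_l-X_i\|^2<\|X_l-z\|^2+\|X_i-z\|^2-\|X_l-z\|\,\|X_i-z\|\le\|X_i-z\|^2.$$

Since $a(X_i,z)>0$, there are at most $k_n$ such indices $l$. Thus $\sum_la(X_l,z)\le\gamma(d)$, which gives (6).

For (b) use a fixed grid of cubes of diameter $\epsilon$ and put $B_n:=\{x:N(x)\le k_n\}$. By (7) and (4), $\boldsymbol P\{X_0\in B_n\}\to0$. If $X_i\notin B_n$, then at least $k_n$ of $X_1,\dots,X_n$ lie within distance $\epsilon$ of $X_i$. Finally, $1/k_n\le\epsilon$ for large $n$. ∎

We now define the random indices. Given $D_n:=((X_i,Y_i))_{0\le i\le n}$, draw $I$ with probabilities $W^{(1)}_{n,i}(X_0)$. Then draw $J_1$ and $J_2$ independently with probabilities $W^{(2)}_{n,j}(X_I)$. If all outer weights at $X_0$ vanish, put $I=J_1=J_2=0$ instead. In either case

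$$\sigma_n^2(X_0)=\boldsymbol E\{Y_I^2-Y_{J_1}Y_{J_2}\,|\,D_n\}.\tag{8}$$

Let $(I',J_1',J_2')$ be a second such triple, conditionally independent of the first given $D_n$. Let $\mathcal F_n$ be generated by $X_0,\dots,X_n$ and the six indices. The draws do not use the responses. Hence, given $\mathcal F_n$, the variables $Y_0,\dots,Y_n$ are independent, and $Y_i$ has the conditional distribution of $Y$ given $X=X_i$.

**Lemma 2.3** *Let $L$ be any of the six indices, and let $c$ be a constant for which Lemma 2.2 (a) holds for both $W^{(1)}$ and $W^{(2)}$.*

*(a) $\boldsymbol E\{\varphi(X_L,Y_L)\}\le c^2\boldsymbol E\{\varphi(X,Y)\}$ for every measurable $\varphi\ge0$.*

*(b) The event $C_n$ that two of the six indices coincide satisfies $\boldsymbol P(C_n)\to0$.*

*(c) $f(X_L)\to f(X_0)$ in probability for every measurable $f:\mathbb R^d\to\mathbb R$.*

**Proof** For every invariant $g\ge0$, Lemma 2.2 (a) for $W^{(1)}$ gives $\boldsymbol E\{g(X_I)\}\le c\boldsymbol E\{g(X_0)\}$. Here and in the next step, the case $I=0$ is covered by $g^*\ge g$. Now form $g^*$ with respect to $W^{(2)}$. It is again invariant, so

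$$\boldsymbol E\{g(X_{J_1})\}\le\boldsymbol E\{g^*(X_I)\}\le c\,\boldsymbol E\{g^*(X_0)\}\le c^2\boldsymbol E\{g(X_0)\}.$$

Consequently, for each of the six indices,

$$\boldsymbol E\{g(X_L)\}\le c^2\boldsymbol E\{g(X_0)\}.\tag{9}$$

The choice $g(x)=\boldsymbol E\{\varphi(X,Y)|X=x\}$ proves (a).

Fix $0<\epsilon<1$ and let $B_n^{(1)},B_n^{(2)}$ be the sets of Lemma 2.2 (b) for the two stages. By (9) with $g=1_{B_n^{(2)}}$, the event

$$H_n:=\{X_0\in B_n^{(1)}\}\cup\{X_I\in B_n^{(2)}\}\cup\{X_{I'}\in B_n^{(2)}\}$$

has probability tending to zero. Let $n$ be large and draw the indices in the order $I,J_1,J_2,I',J_1',J_2'$. Outside $H_n$, each is drawn from a distribution whose point masses are at most $\epsilon$. A draw from such a distribution repeats a specified earlier index with probability at most $\epsilon$. There are $15$ pairs, so $\boldsymbol P(C_n)\le\boldsymbol P(H_n)+15\epsilon$. This proves (b).

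Outside $H_n$ we also have $\|X_L-X_0\|\le2\epsilon$ almost surely. Thus $X_L\to X_0$ in probability. For $\eta>0$, Lusin's theorem provides a compact set $F$ with $\mu(F^c)\le\eta$ such that $f|_F$ is continuous, hence uniformly continuous. For every $\delta>0$ we obtain from (9)

$$\limsup_{n\to\infty}\boldsymbol P\{|f(X_L)-f(X_0)|>\delta\}\le\limsup_{n\to\infty}\boldsymbol P\{X_0\notin F\text{ or }X_L\notin F\}\le(1+c^2)\eta.$$

This proves (c). ∎

**Proof of Theorem 2.1** Put

$$U_n:=Y_I^2-Y_{J_1}Y_{J_2}-\sigma^2(X_0),\qquad V_n:=s(X_I)-m(X_{J_1})m(X_{J_2})-\sigma^2(X_0),$$

and define $U_n',V_n'$ in the same way from the second triple. Since $m^2\le s$ and $0\le\sigma^2\le s$,

$$\begin{aligned}U_n^2&\le3\left(Y_I^4+Y_{J_1}^4+Y_{J_2}^4+s^2(X_0)\right),\\ V_n^2&\le3\left(s^2(X_I)+s^2(X_{J_1})+s^2(X_{J_2})+s^2(X_0)\right).\end{aligned}$$

Moreover, $\boldsymbol E\{s^2(X)\}\le\boldsymbol E\{Y^4\}<\infty$. Lemma 2.3 (a), applied to $y^41_{\{|y|>t\}}$ and $s^2(x)1_{\{s(x)>t\}}$, therefore shows that $(U_n^2)$ and $(V_n^2)$ are uniformly integrable.

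Given $D_n$, the variables $U_n$ and $U_n'$ are independent, and by (8) both have mean $\sigma_n^2(X_0)-\sigma^2(X_0)$. On the event $C_n^c\in\mathcal F_n$ the six indices are distinct, so there $\boldsymbol E\{U_nU_n'|\mathcal F_n\}=V_nV_n'$. Hence

$$\begin{aligned}\boldsymbol E\int\left(\sigma_n^2(x)-\sigma^2(x)\right)^2\mu(dx)&=\boldsymbol E\{U_nU_n'\}\\&=\boldsymbol E\{U_nU_n'1_{C_n}\}+\boldsymbol E\{V_nV_n'1_{C_n^c}\}\\&\le\boldsymbol E\{U_n^21_{C_n}\}+\boldsymbol E\{V_n^2\},\end{aligned}$$

where the last step uses $2uv\le u^2+v^2$ and the symmetry between the two triples. By Lemma 2.3 (b), $\boldsymbol P(C_n)\to0$. By Lemma 2.3 (c), $V_n\to s(X_0)-m^2(X_0)-\sigma^2(X_0)=0$ in probability. Both terms therefore tend to zero by uniform integrability. ∎

## 3 A Remark on Additional Measurement Errors

This section is not needed for the proof. Lemma 2.2 of [5] asserts that partitioning and kernel regression estimates remain consistent when the $Y_i$ are replaced by square integrable variables $\overline Y_i$ with

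$$\boldsymbol E\Big\{\frac1n\sum_{i=1}^n|\overline Y_i-Y_i|^2\Big\}\to0.\tag{10}$$

Its proof replaces $|\overline Y_i-Y_i|^2$, inside a product with the weight $W_{n,i}(x)$, by its conditional expectation given $X_i$ alone. This requires further justification when the error depends on the other design points, as $m_n^2(X_i)-m^2(X_i)$ does.

**Remark 3.1** Condition (10) alone is not sufficient. Let $X$ be uniform on $[0,1)$, let $Y=0$, and use the cells $[j/M_n,(j+1)/M_n)$ with $M_n=\lceil\sqrt n\,\rceil$ and $n\ge2$. Put

$$p_n:=(1-1/M_n)^{n-1},\qquad t_n:=\sqrt{M_n/(np_n)}.$$

Let $\overline Y_i:=t_n$ if $X_i$ is the only one of $X_1,\dots,X_n$ in its cell, and $\overline Y_i:=0$ otherwise. The expectation in (10) equals $t_n^2p_n=M_n/n\to0$. The partitioning estimate based on the $\overline Y_i$ equals $t_n$ on cells with exactly one observation and $0$ elsewhere. Its expected $L_2$ error is therefore $t_n^2\,np_n/M_n=1$ for every $n$.

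The proof in Section 2 avoids this step. The dependence between the two stages is handled by (9), which holds for invariant random functions as well as for fixed ones.
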